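\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\qed}{\hbox{}\hfill$\Box$\medskip}

\begin{document}

\title{The Price of Symbolic Perturbation\\ in Polynomial Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic perturbation allows an optimization algorithm to be analyzed as if ties never occurred. Jacobs (2009) proved that a suitable tie breaking policy always exists, and asked when one can be computed without increasing the runtime. We determine the worst-case price for decision trees with polynomial tests. Only tests are counted, costs are continuous in the weights, and the weight domain is convex.

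Suppose that $T$ tests of degree $D$ solve a problem in general position, and that tests of degree $KD$ are allowed, where $K\ge 2$. We show that
\[
\Theta\Big(T+\log D+T\,\frac{\log D}{\log K}\Big)
\]
tests are sufficient, and in the worst case necessary, to solve the problem on all inputs. The lower bound holds for every tree of that degree, whether or not it uses perturbation, and even for randomized trees with bounded error. The hard problem has $O(2^TD)$ weights. For constant $K$ and deterministic trees, $TD$ weights suffice. If the degree is unrestricted, the worst-case depth of deterministic trees for problems with $n$ weights is $T+\log_2 n\pm O(1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The function $u^3/(u^2+v^2)$, given the value $0$ at the origin, is continuous. To compare it with a number $z$, an algorithm can test the sign of the polynomial $z(u^2+v^2)-u^3$. This works unless $u=v=0$. In that case the test is a tie, although the correct answer depends on $z$. No other polynomial does better: every polynomial that vanishes on the graph of the function also vanishes on the whole $z$-axis. The graph and the axis together are known as Cartan's umbrella~\cite{BCR}.

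So the degenerate input needs a test of its own, and the algorithm has to find out which of the two tests applies. This article determines how much such work can accumulate.

\paragraph{Motivation.}
Jacobs~\cite{Jacobs} models an optimization algorithm as a decision tree with continuous branching functions. He calls a set of weight vectors without interior points a \emph{null case}. If ties are broken by symbolic perturbation, then any null case may be ignored in the analysis~\cite[Theorem~2]{Jacobs}, and every algorithm has such a tie breaking policy~\cite[Theorem~3]{Jacobs}. The work of evaluating the policy is not charged in these theorems. The last open problem of that paper asks when an explicit policy comes at no extra runtime.

The overhead of one particular perturbation scheme does not settle this question, since a different algorithm might treat the degenerate inputs more cheaply. Nor do problems like element distinctness, which is trivial in general position only because its answer is discontinuous. With continuous costs, a solution that is optimal arbitrarily close to an input is optimal at that input. We need problems of this kind on which degenerate inputs are harder for \emph{every} algorithm.

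\paragraph{Our contribution.}
We consider polynomial branching functions on a convex weight domain, and we count tests. Suppose that a tree of depth $T$ and degree $D$ is correct outside a null case. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that a tree of degree $KD$, $K\ge2$, that is correct on all inputs needs depth
\[
\Theta\big(T+\log D+T\log D/\log K\big)
\]
in the worst case. Thus degenerate inputs cost a factor of order $\log D$ if the degree may grow by a constant factor. For $T\ge\log D$, the overhead is constant exactly when the degree may grow to $D^{1+\Omega(1)}$. If $K\to\infty$ and $\log K$ is small compared to both $T$ and $\log D$, the upper and lower bounds agree even in the leading constant, which is $1$.

For given $T$ and $D$, one problem is hard for all $K$ at once, and it remains hard for randomized algorithms. It has $O(2^TD)$ weights. A simpler problem with at most $TD$ weights already forces the factor $\log D$ on deterministic algorithms when $K$ is constant (Theorem~\ref{thm:few}). For deterministic algorithms of unrestricted degree we show that the worst-case price is additive, namely $\log n\pm O(1)$ tests for $n$ weights (Theorems~\ref{thm:upper} and~\ref{thm:additive}). The cost functions in all our examples are continuous and semialgebraic, but not linear.

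The upper bounds combine the linear perturbations of~\cite{EmirisCanny,Seidel} with a binary search of the kind that Kupfer~\cite{Kupfer1,Kupfer2} uses for products of differences of weights. The lower bounds are the main contribution.

\paragraph{Paper organization.}
Section~\ref{sec:math} collects three lemmas, and Section~\ref{sec:model} fixes the model. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:example} builds the hard branching function and derives the two simpler lower bounds. Section~\ref{sec:lower} proves the main theorem. Earlier work and open questions are discussed in Section~\ref{sec:summary}.

\section{Mathematical background}
\label{sec:math}

Logarithms are to base $2$ unless indicated otherwise. Let $\psi(u,v)=u^3/(u^2+v^2)$ and $\psi(0,0)=0$. This function is continuous because $|\psi(u,v)|\le|u|$. For $(z,u,v)\in\RR\times\RR^m\times\RR^m$ put
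\begin{equation}
\label{eq:theta}
\theta(z,u,v)=z-\sum_{l=1}^m\psi(u_l,v_l).
\end{equation}
For $0\le i\le m$, let $\bar Z_i$ be the set of points with $u_l,v_l>0$ for $l\le i$ and $u_l=v_l=0$ for $l>i$. Let $\bar H_i$ be the subset of $\bar Z_i$ where $\theta=0$. The first lemma is the umbrella property from the introduction.

\begin{lemma}
\label{lem:umbrella}
For $1\le i\le m$, every polynomial that vanishes on $\bar H_i$ vanishes on $\bar Z_{i-1}$.
\end{lemma}

\paragraph{Proof.}
Fix $u_l,v_l>0$ for $l<i$ and $u_l=v_l=0$ for $l>i$, and let $\zeta=\sum_{l<i}\psi(u_l,v_l)$. Substitute
\[
z=\zeta+\alpha,\qquad u_i=\alpha(1+\beta^2),\qquad v_i=\alpha\beta(1+\beta^2).
\]
For $\alpha,\beta>0$ this is a point of $\bar H_i$, so the substitution yields the zero polynomial in $\alpha,\beta$. Setting $\beta=\sqrt{-1}$ shows that the given polynomial vanishes at $u_i=v_i=0$ for every $z$. \qed

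Our problems will consist of many blocks of weights, each degenerate to a different extent. We describe the vanishing of a test on such inputs by a monotone formula.

\begin{definition}
A \emph{term} is a vector of nonnegative integers. A set $\TT$ of terms \emph{accepts} a vector $y$ if $\tau\le y$ coordinatewise for some $\tau\in\TT$, and \emph{rejects} it otherwise. It has \emph{width} at most $\kappa$ if each of its terms has at most $\kappa$ nonzero entries.
\end{definition}

\begin{lemma}
\label{lem:terms}
Let $X_0,\dots,X_r\subseteq\RR^d$, and let $I_i$ be the ideal of polynomials vanishing on $X_i$. Assume that $I_0\supseteq\dots\supseteq I_r$ and that all nonzero members of $I_0$ have degree at least $k\ge1$. Then for every polynomial $p$ of degree at most $E$ on $(\RR^d)^N$ there is a set $\TT(p)$ of terms, of width at most $E/k$, such that for all $y\in\{0,\dots,r\}^N$
\[
\TT(p)\text{ accepts }y\iff p\text{ is not identically zero on }X_{y_1}\times\dots\times X_{y_N}.
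\]
\end{lemma}

\paragraph{Proof.}
The space of polynomials of degree at most $E$ on $\RR^d$ carries two chains of subspaces, one given by the degree and one by the ideals $I_i$. For any two chains in a finite-dimensional vector space there is a basis such that each member of either chain is spanned by a subset of the basis. Fix such a basis. The \emph{threshold} of a basis element $\beta$ is the least $i$ with $\beta\notin I_i$, or $\infty$ if there is none. The elements of threshold at most $i$ are linearly independent as functions on $X_i$, and all others vanish there.

A monomial is a combination of basis elements of no larger degree. Hence $p$ is a combination, with nonzero coefficients, of distinct products $\beta_1(x_1)\cdots\beta_N(x_N)$ with $\sum_\nu\deg\beta_\nu\le E$. Let $\TT(p)$ consist of the threshold vectors of these products, omitting those that contain $\infty$. On $X_{y_1}\times\dots\times X_{y_N}$ the products with threshold vector at most $y$ are linearly independent, and the others vanish. This proves the equivalence. A factor of nonzero threshold lies in $I_0$ and so has degree at least $k$. This bounds the width. \qed

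The next lemma says that a formula of small width rarely notices a small increase of a random vector, however many coordinates there are. It is a variant of the bound on the average sensitivity of DNF formulas of small width~\cite{Boppana}. Let $k$ be a positive multiple of $16$. For $y\in\{1,\dots,k\}^N$, let $y^+$ be obtained by adding $1$ to every entry that is at most $15k/16$.

\begin{lemma}
\label{lem:shift}
If $\TT$ has width at most $\kappa$ and $y$ is uniform in $\{1,\dots,k\}^N$, then
\[
\Pr[\TT\text{ accepts }y^+\text{ and rejects }y]\le 16\kappa/k .
\]
\end{lemma}

\paragraph{Proof.}
For an integer $a\ge1$, the probabilities $\Pr[y^+_i\ge a]$ and $\Pr[y_i\ge a]$ differ by at most $1/k$. They differ only if $a\le 15k/16+1$, and then the second is at least $1/16$. Therefore $\Pr[y_i^+\ge a]\le(1+16/k)\Pr[y_i\ge a]$.

Obtain $y'$ from $y^+$ by replacing each entry with $0$ independently with probability $16/k$. Then $\Pr[y_i'\ge a]\le\Pr[y_i\ge a]$. As the coordinates are independent, $y$ stochastically dominates $y'$. A term below $y^+$ is still below $y'$ with probability at least $1-16\kappa/k$. Hence
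\[
\Pr[\TT\text{ accepts }y]\ge\Pr[\TT\text{ accepts }y']\ge\Pr[\TT\text{ accepts }y^+]-16\kappa/k .
\]
Since $y\le y^+$, the claim follows. \qed

We also use Tur\'an's theorem in the following form. If each of $N$ objects points to at most $\kappa$ others, then there are at least $N/(2\kappa+1)$ objects none of which points to another one of them.

\section{Weighted problems and complete algorithms}
\label{sec:model}

We use the model of~\cite{Jacobs} with real weights and one fixed problem structure. A \emph{problem} consists of a domain $W\subseteq\RR^n$ of weight vectors, a set $L$ of solutions, and a continuous function $\cost(\cdot,\ell):W\to\RR$ for each $\ell\in L$. Given $w\in W$, the task is to find a solution of minimum cost. We assume throughout that $W$ is convex and has interior points. In all lower bounds $W=\RR^n$.

An \emph{algorithm} is a finite binary tree with a solution at each leaf and a real polynomial, called a \emph{test}, at each inner node. At a test $p$, the input $w$ goes left if $p(w)<0$ and right otherwise. The \emph{degree} of the algorithm is the largest degree of a test. Its runtime is measured by its depth.

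\begin{definition}
An algorithm is \emph{generic} if it returns an optimal solution for all $w\in W$ outside some null case, that is, outside some set without interior points. It is \emph{complete} if it returns an optimal solution for all $w\in W$.

A \emph{randomized complete algorithm} is a probability distribution on finitely many trees that, for each $w\in W$, returns an optimal solution with probability at least $2/3$. Its depth and degree are the maxima over these trees.
\end{definition}

Sending ties to the right is no restriction. Testing both $p$ and $-p$ detects a tie, and any tie breaking policy that is computed by further polynomial tests can be unfolded into the tree. Lower bounds for complete algorithms therefore apply to all such implementations of symbolic perturbation.

\section{Explicit symbolic perturbation}
\label{sec:upper}

Let $A$ be a generic algorithm. We may assume that none of its tests is the zero polynomial. Following~\cite{EmirisCanny,Seidel}, we perturb along a line. Choose an interior point $w^*$ of $W$ at which no test of $A$ vanishes. For any polynomial $f$ write
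\[
f\big(w+\epsilon(w^*-w)\big)=\sum_{i=0}^{\deg f}f_i(w)\,\epsilon^i ,
\]
and put $f_i=0$ for $i>\deg f$. Each $f_i$ has degree at most $\deg f$. If $f(w^*)\ne0$, then setting $\epsilon=1$ shows that the $f_i$ have no common zero. The least $i$ with $f_i(w)\ne0$ is the \emph{order} of $f$ at $w$, and the sign of this $f_i(w)$ is the \emph{perturbed sign} of $f$ at $w$. The following lemma is the robustness argument of~\cite{Jacobs} for this perturbation.

\begin{lemma}
\label{lem:robust}
For every $w\in W$, following the perturbed signs in $A$ leads to an optimal solution.
\end{lemma}

\paragraph{Proof.}
Let $\ell$ be the solution reached. For all small $\epsilon>0$, the point $w+\epsilon(w^*-w)$ is interior to $W$, and all tests have their perturbed signs in a neighborhood of it. Each such neighborhood contains points outside the null case. So $w$ is a limit of points at which $\ell$ is optimal, and each inequality $\cost(\cdot,\ell)\le\cost(\cdot,\ell')$ carries over to $w$. \qed

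\begin{theorem}
\label{thm:upper}
Suppose that a problem with $n$ weights has a generic algorithm of depth at most $T$ and degree at most $D\ge1$. Then it has
\begin{itemize}
\item[a)] for each integer $1\le g\le T$, a complete algorithm of degree at most $2(2^g-1)D$ and depth at most $3T+\lceil T/g\rceil\lceil\log D\rceil$;
\item[b)] a complete algorithm of depth at most $T+\lceil\log(n+1)\rceil$.
\end{itemize}
\end{theorem}

\paragraph{Proof.}
a) We follow the perturbed signs, $g$ levels at a time. Let $F$ be the product of the $M\le2^g-1$ tests in the first $g$ levels of the current subtree of $A$. The order $o$ of $F$ at $w$ lies in $\{0,\dots,MD\}$, and $o\ge j$ holds if and only if $-\sum_{i<j}F_i(w)^2\ge0$. Binary search finds $o$ with at most $g+\lceil\log D\rceil$ tests of degree at most $2MD$.

For each of the $M$ tests $f$, put $Q=F/f$ and
\[
\tilde f=\sum_{i=0}^{o}f_i\,Q_{o-i}^2 .
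\]
Let $j$ be the order of $f$ at $w$, so that $Q$ has order $o-j$. At $w$, the summands with $i<j$ vanish through their first factor and those with $i>j$ through their second. So $\tilde f(w)=f_j(w)Q_{o-j}(w)^2$ has the perturbed sign of $f$. The degree of $\tilde f$ is at most $2MD$. Once $o$ is known, each level therefore takes one test. The total is at most $T+\lceil T/g\rceil(g+\lceil\log D\rceil)$, and $g\lceil T/g\rceil\le2T$.

b) We construct real algebraic sets $\RR^n=V_n\supseteq\dots\supseteq V_0\supseteq V_{-1}=\emptyset$ with $\dim V_d\le d$. Suppose $V_d$ is given. For each irreducible component $C$ of $V_d$ and each test $f$ of $A$, let $f_C$ be the first $f_i$ that is not identically zero on $C$. The points of $C$ that lie on another component, or at which some $f_C$ vanishes, form a proper algebraic subset of $C$. This subset has smaller dimension than $C$~\cite[Section~2.8]{BCR}. Let $V_{d-1}$ be the union of these subsets.

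Every real algebraic set $C$ is the zero set of a sum of squares $q_C$. So membership in $V_d$ takes one test, and $\lceil\log(n+1)\rceil$ tests find the $d$ with $w\in V_d\setminus V_{d-1}$. On this set the polynomial $\sum_C f_C\prod_{C'\ne C}q_{C'}$, formed over the components of $V_d$, has the perturbed sign of $f$. Now $T$ more tests suffice. \qed

\section{An example}
\label{sec:example}

The function $\theta$ already shows that part b) of Theorem~\ref{thm:upper} is optimal up to an additive constant.

\begin{theorem}
\label{thm:additive}
For all $T\ge1$ and $n\ge4$ there is a problem with $n$ weights that has a generic algorithm of depth $T$, while every deterministic complete algorithm, of whatever degree, has depth at least $T-1+\log\lfloor n/2\rfloor$.
\end{theorem}

\paragraph{Proof.}
Let $m=\lfloor n/2\rfloor-1$. The weights are $(z,u,v)\in\RR^{2m+1}$, a number $\xi$, and possibly one unused weight. The solutions are the pairs $(j,\sigma)$ with $1\le j\le2^{T-1}$ and $\sigma=\pm1$, at cost $(\xi-j)^2+\max\{0,-\sigma\theta\}$. A generic algorithm finds $j$ by binary search and then tests the polynomial $\theta\prod_l(u_l^2+v_l^2)$.

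Consider a complete algorithm, fix $j$, and restrict all tests to $\xi=j$. For $1\le i\le m$, take a point of $\bar H_i$ at which every test that is not identically zero on $\bar H_i$ is nonzero. It exists because $\bar H_i$ is the graph of a rational function. Take two points of $\bar Z_i$ with opposite signs of $\theta$, so close to this point that the nonzero tests keep their signs. Their unique optimal solutions are $(j,1)$ and $(j,-1)$, so their paths separate at some node $a_i$. The test at $a_i$ vanishes identically on $\bar H_i$, but not on $\bar Z_i$. By Lemma~\ref{lem:umbrella}, applied repeatedly, it vanishes on $\bar Z_{i-1},\dots,\bar Z_0$.

It follows that $a_1,\dots,a_m$ are distinct. Each of them has leaves of the form $(j,\cdot)$ in both subtrees, so there are at least $m+1$ such leaves. In total the tree has at least $2^{T-1}(m+1)$ leaves. \qed

A multiplicative loss requires more. We must keep a test of moderate degree from dealing with the degeneracies of many copies of $\theta$ at once. To this end we hide the coordinates $u_l,v_l$, so that the degenerate sets satisfy no equation of low degree.

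For the rest of the paper let $D\ge160$, $k=16\lfloor D/160\rfloor$ and $m=2k$, so that $D/20\le k\le D/10$. A \emph{block} is a vector $x\in\RR^{3m+1}$. It consists of a number $z$, the coefficients of a monic univariate polynomial $R$ of degree $m$, and the coefficients of two univariate polynomials $U,V$ of degree less than $m$. Let $\Omega$ be the open set where $R$ has distinct real roots $r_1<\dots<r_m$. On $\Omega$ put
\[
u_l=U(r_l),\qquad v_l=V(r_l),
\]
and define $\theta(x)$ by~(\ref{eq:theta}). By Lagrange interpolation, $(r,z,u,v)$ are coordinates on $\Omega$. The block $x$ is a rational function of them, and it is affine in $(z,u,v)$ for fixed $r$. Let $Z_i$ and $H_i$ be the sets of $x\in\Omega$ with $(z,u,v)$ in $\bar Z_i$ and $\bar H_i$, respectively.

\begin{lemma}
\label{lem:block}
\begin{itemize}
\item[a)] There is a nonzero polynomial $f$ of degree at most $D$ such that $f(x)$ and $\theta(x)$ have the same sign whenever $x\in\Omega$ and $f(x)\ne0$.
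\item[b)] Every polynomial that vanishes on $H_i$ vanishes on $Z_{i-1}$.
\item[c)] Every nonzero polynomial that vanishes on $Z_k$ has degree greater than $k$.
\end{itemize}
\end{lemma}

\paragraph{Proof.}
a) Let $q_l=u_l^2+v_l^2$ and $f=z\prod_l q_l-\sum_l u_l^3\prod_{j\ne l}q_j$, which equals $\theta\prod_lq_l$ on $\Omega$. It has degree $2m+1$ in $z$ and the coefficients of $U$ and $V$. It is a symmetric polynomial in $r_1,\dots,r_m$, of degree at most $3(m-1)$ in each root. By the fundamental theorem on symmetric polynomials, it is a polynomial of total degree at most $3(m-1)$ in the coefficients of $R$. So $\deg f\le5m\le D$.

b) Fix $r$ and apply Lemma~\ref{lem:umbrella}.

c) Let $p\ne0$ have degree at most $k$. In the new coordinates, $p$ is a nonzero polynomial of degree at most $k$ in $(z,u,v)$ whose coefficients are rational functions of $r$. Each of its monomials involves at most $k$ indices $l$. The interpolation formulas, and hence this expression, are invariant under permutations of the triples $(r_l,u_l,v_l)$. So some monomial with a nonzero coefficient involves only indices $l\le k$. Thus $p$ is not identically zero on $Z_k$. \qed

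Define $\varphi(x)=\theta(x)\cdot\mathrm{dist}(x,\RR^{3m+1}\setminus\Omega)$ on $\Omega$, and $\varphi(x)=0$ elsewhere. This function is continuous, because $\theta$ is continuous on $\Omega$ and bounded on bounded subsets of $\Omega$.

We will repeatedly use the following remark. The set $Z_i$ has the coordinates $r$, $u_1,v_1,\dots,u_i,v_i$ and $\theta$. They range over a convex open set in which $\theta$ is unconstrained, and $H_i$ is the section $\theta=0$. On any product of sets $Z_i$ and $H_i$, a polynomial is a rational function of these coordinates. So it is either identically zero there, or nonzero on a dense open subset. Given finitely many tests, we call a point of such a product \emph{typical} if every test that is not identically zero on the product is nonzero at the point. Typical points are dense.

\begin{theorem}
\label{thm:few}
For all $T\ge1$ and $D\ge160$ there is a problem with at most $TD$ weights that has a generic algorithm of depth $T$ and degree at most $D$, while for each $K\ge1$ every deterministic complete algorithm of degree at most $KD$ has depth at least
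\[
\frac{T}{41K}\,\log_3\frac{D}{2230K}.
\]
\end{theorem}

\paragraph{Proof.}
The input consists of blocks $x_1,\dots,x_T$. The solutions are the vectors $\sigma\in\{\pm1\}^T$, at cost $\sum_\nu\max\{0,-\sigma_\nu\varphi(x_\nu)\}$. The generic algorithm tests each $f(x_\nu)$.

Consider a complete algorithm of depth $t$. By Lemma~\ref{lem:block}, we can apply Lemma~\ref{lem:terms} to
\[
(X_0,\dots,X_{2k})=(Z_k,H_{k+1},Z_{k+1},\dots,H_{2k},Z_{2k}).
\]
For every test $p$, the set $\TT(p)$ has width at most $\kappa=20K$. For each $y\in\{1,3,\dots,2k-1\}^T$, run the algorithm on a typical point of $\prod_\nu X_{y_\nu}$ and record the signs of the tests on its path. There are at most $3^t$ records. Let $\TT$ be the union of the sets $\TT(p)$ over the tests recorded as zero. It depends only on the record, and it rejects $y$.

For each $\nu$, the set $\TT$ accepts $y+e_\nu$, where $e_\nu$ is the unit vector. Otherwise we could move $\theta(x_\nu)$ slightly away from $0$, against the sign $\sigma_\nu$ that is returned, without changing the sign of any test on the path. The output would then be wrong. Choose $\tau^\nu\in\TT$ with $\tau^\nu\le y+e_\nu$. Tur\'an's theorem gives a set $J$ of $q=\lceil T/(2\kappa+1)\rceil$ indices such that $\tau^\nu$ is zero on $J\setminus\{\nu\}$ for each $\nu\in J$.

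For $\nu\in J$, consider the terms of $\TT$ that are zero on $J\setminus\{\nu\}$ and at most $y$ outside $J$. Their $\nu$-th entries exceed $y_\nu$ because $\TT$ rejects $y$, and $\tau^\nu$ is among them. So the least of these entries is $y_\nu+1$. Hence $y$ is determined by the record, the set $J$, and the entries of $y$ outside $J$. This gives $k^T\le3^t\binom Tqk^{T-q}$, and so
\[
3^t\ge\Big(\frac{k}{e(2\kappa+1)}\Big)^q\ge\Big(\frac{D}{2230K}\Big)^q .
\]
Since $q\ge T/(41K)$, the theorem follows. \qed

For $T=D$ and fixed $K$, the loss is a factor $\Omega(\log n)$ in the number $n\le D^2$ of weights. The bound decays quickly with $K$, because the blocks to be examined are known in advance and can be treated in groups. In the next section, each answer determines which block comes next.

\section{Proof of the trade-off}
\label{sec:lower}

The problem $P_{T,D}$ is defined on a complete binary tree of height $T$. The input has one block $x_\nu$ for every inner node $\nu$, and the solutions are the leaves. For a node $\nu$ above a leaf $\ell$, let $\sigma(\nu,\ell)$ be $-1$ or $1$ according as $\ell$ lies in the left or the right subtree of $\nu$. Put
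\[
\cost(w,\ell)=\sum_{\nu\text{ above }\ell}\max\{0,-\sigma(\nu,\ell)\,\varphi(x_\nu)\}.
\]
Descending according to the signs of $f(x_\nu)$ finds a leaf of cost $0$ unless a tie occurs. This is a generic algorithm of depth $T$ and degree at most $D$.

\begin{theorem}
\label{thm:main}
Let $T\ge1$ and $D\ge160$, and let $t$ be the depth of a randomized complete algorithm for $P_{T,D}$.
\begin{itemize}
\item[a)] Whatever its degree, $t\ge\max\{T,\ \log k-6\}$.
\item[b)] Suppose that its degree is at most $KD$, where $K\ge1$. For an integer $c>16$ put
\[
\kappa=20K,\qquad g=\lceil\log(6\kappa c^3)\rceil,\qquad
s=\Big\lfloor\Big(1-\frac1c\Big)\log\frac{k}{16\kappa}\Big\rfloor-g-1 .
\]
If $s\ge1$, then $t>(1-16/c)\,\lceil T/g\rceil\,s$.
\end{itemize}
\end{theorem}

The proof cuts the problem tree into pieces of height $g$ and makes each piece degenerate to a random extent. We then descend through the pieces at random. In most steps, the next $s$ tests of the algorithm turn out to be independent of the rest of the descent. An algorithm that is too shallow therefore stops before the answer has been chosen.

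\paragraph{Stages.}
Cut the problem tree at the depths $0,g,2g,\dots$, and call the set of inner nodes of one piece a \emph{stage}. The stages form a complete $b$-ary tree with $G$ generations, where $b=2^g$ and $G=\lceil T/g\rceil$. The \emph{exits} of a stage are its child stages or, in the last generation, the leaves below it. There are always at least two exits. Let $\sub(\rho)$ consist of the stage $\rho$ and all stages below it. We use this construction with the $g$ of part b), for which $b\ge8$, and with $g=T$, for which $G=1$.

Give each stage $\rho$ an independent uniform value $y_\rho\in\{1,\dots,k\}$. Call $\rho$ \emph{low} if $y_\rho\le15k/16$, that is, if $y^+_\rho=y_\rho+1$. Call it \emph{usable} if it is low and either belongs to the last generation or has at least $b/2$ usable children. By induction from the last generation, a stage is unusable with probability at most $1/8$, since
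\[
1/16+2^b(1/8)^{b/2}\le1/8\qquad\text{for }b\ge8 .
\]

Apply Lemma~\ref{lem:terms} with $X_i=Z_{k+i}$, $0\le i\le k$, to all tests of all trees of the algorithm. All blocks of a stage will use the same index $i$. We therefore replace each term by the vector of its maxima over the stages, and keep the name $\TT(p)$. In part b) these sets have width at most $KD/k\le\kappa$. If $G=1$, they have width at most $1$, whatever the degree.

Let $y^\rho$ agree with $y$ on $\sub(\rho)$ and with $y^+$ elsewhere. A test $p$ is \emph{unsettled at $\rho$} if $\TT(p)$ accepts $y^+$ and rejects $y^\rho$. Otherwise it is \emph{settled at $\rho$}. A stage or leaf is \emph{reachable} if all stages on the way to it, including itself if it is a stage, are usable.

\begin{lemma}
\label{lem:inputs}
Fix $y$ such that the root stage is usable. There are inputs $w(\rho)$ and $w(\ell)$, for all reachable stages $\rho$ and leaves $\ell$, with the following properties.
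\begin{itemize}
\item[a)] The leaf $\ell$ is the only optimal solution for $w(\ell)$.
\item[b)] A test that is settled at $\rho$ has the same sign at $w(\rho)$ and at $w(\ell)$, for every reachable leaf $\ell$ below $\rho$.
\end{itemize}
\end{lemma}

\paragraph{Proof.}
Let $Z$ be the set of inputs in which each block of each stage $\rho$ lies in $Z_{k+y^+_\rho}$. Let $M(\rho)\subseteq Z$ be the subset where $\theta=0$ for all blocks of the low stages in $\sub(\rho)$. For a leaf put $M(\ell)=Z$. These sets are products of sets $Z_i$ and $H_i$, and they grow as we descend.

For the root stage choose any typical point of its set. Suppose that $w(\rho)$ has been chosen, and let $\rho'$ be a reachable exit of $\rho$. Choose a typical point $w(\rho')$ of $M(\rho')$ subject to two conditions. First, every test and every $\theta(x_\nu)$ that is nonzero at $w(\rho)$ keeps its sign. Second, for the nodes $\nu\in\rho$ on the way to $\rho'$, the value $\theta(x_\nu)$ is nonzero and has the sign that leads toward $\rho'$. The first condition holds near $w(\rho)$. The second can be met arbitrarily near $w(\rho)$: as $\rho$ is low, these values are zero at $w(\rho)$, and they are free coordinates on $M(\rho')$.

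At $w(\ell)$, the leaf $\ell$ has cost $0$. Any other leaf pays a positive amount at the node where its path leaves that of $\ell$. This proves a).

If $\TT(p)$ rejects $y^+$, then $p$ vanishes on all of $Z$. If $\TT(p)$ accepts $y^\rho$, then $p$ is not identically zero on $M(\rho)$. Otherwise Lemma~\ref{lem:block}~b), applied to one block at a time, would show that $p$ vanishes on the product with indices $y^\rho$. So in this case $p$ is nonzero at the typical point $w(\rho)$, and it keeps its sign from there on. This proves b). \qed

\paragraph{The random input.}
Draw $y$ conditioned on the root stage $\rho_1$ being usable. This conditioning multiplies probabilities by at most $8/7$. For $h=2,\dots,G$, let $\rho_h$ be a uniformly random usable child of $\rho_{h-1}$. Let $\ell$ be a uniformly random exit of $\rho_G$. The input is $w(\ell)$. By averaging, one of the trees of the algorithm is correct on this random input with probability at least $2/3$. Fix such a tree $B$.

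In the setting of part b), the \emph{batch} at a node $a$ of $B$ consists of the tests in the first $s$ levels of the subtree rooted at $a$. It has fewer than $2^s$ members. We define nodes $a_1,\dots,a_{G+1}$ of $B$, starting with the root $a_1$. Step $h$ is \emph{idle} if some test in the batch at $a_h$ is unsettled at $\rho_h$. In that case $a_{h+1}=a_h$. Otherwise $a_{h+1}$ is obtained from $a_h$ by following the signs at $w(\rho_h)$ for $s$ levels, or until a leaf is reached.

The node $a_{h+1}$ depends only on $y,\rho_1,\dots,\rho_h$. By Lemma~\ref{lem:inputs}~b), the input $w(\ell)$ passes through all the nodes $a_h$. The next lemma is the core of the proof.

\begin{lemma}
\label{lem:idle}
In the setting of part b), the expected number of idle steps is at most $4G/c$.
\end{lemma}

\paragraph{Proof.}
Put $\eta=16\kappa/k$ and $\Lambda=2b\,2^s$. Since $s\ge1$, we have $\eta<1$. The choice of $s$ gives $\Lambda\le\eta^{-(1-1/c)}$, and hence
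\begin{equation}
\label{eq:lambda}
\Lambda^{c+1}\eta^c\le1 .
\end{equation}
By Lemma~\ref{lem:shift}, step $1$ is idle with probability at most $\frac87\,2^s\eta\le1/b\le2/c$.

Call a step $h\ge2$ \emph{crowded} if $\rho_{h-1}$ has at least $b/c$ children at which some test in the batch at $a_h$ is unsettled. This is decided before $\rho_h$ is drawn from at least $b/2$ children. So each step is idle without being crowded with probability at most $2/c$. We will show that
\begin{equation}
\label{eq:crowded}
\Pr[\text{at least }G/c\text{ steps are crowded}]\le1/c .
\end{equation}
The expected number of crowded steps is then at most $2G/c$, and the lemma follows.

Consider a family of $cG$ pairs $(\gamma_i,p_i)$, each consisting of a stage and a test, such that the sets $\sub(\gamma_i)$ are pairwise disjoint. Call it a \emph{witness} for $y$ if, for every $i$, the test $p_i$ is unsettled at $\gamma_i$ and $\TT(p_i)$ has a term $\tau\le y^+$ that is zero on $\sub(\gamma_j)$ for all $j\ne i$. We prove~(\ref{eq:crowded}) in three steps.

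\emph{Step 1: many crowded steps yield a witness.}
In each crowded step $h$, discard the child $\rho_h$. Pair each remaining child at which the batch has an unsettled test with one such test. This gives at least $b/c-1\ge(2\kappa+1)c^2$ pairs. All these children branch off the path $\rho_1,\dots,\rho_G$, so their subtrees are pairwise disjoint, also across different steps. From $G/c$ crowded steps we obtain at least $(2\kappa+1)cG$ pairs. For each pair choose a term $\tau\le y^+$ of its test. It is nonzero on at most $\kappa$ of the subtrees. By Tur\'an's theorem, some $cG$ of the pairs form a witness.

\emph{Step 2: a fixed family is a witness with probability at most $\eta^{cG}$.}
Here $y$ is not conditioned on the root being usable. Fix its entries outside $S=\bigcup_i\sub(\gamma_i)$. Take the terms of $\TT(p_i)$ that are at most $y^+$ outside $S$ and zero on $S\setminus\sub(\gamma_i)$, and let $\TT_i$ be the set of their restrictions to $\sub(\gamma_i)$. If the family is a witness, then $\TT_i$ accepts the restriction of $y^+$ to $\sub(\gamma_i)$. It rejects the restriction of $y$, since otherwise $\TT(p_i)$ would accept $y^{\gamma_i}$. For different $i$ these events involve disjoint sets of coordinates. By Lemma~\ref{lem:shift}, each has probability at most $\eta$.

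\emph{Step 3: few families can arise in Step 1.}
Given $\rho_h$ and $a_h$, there are at most $b$ choices for $\rho_{h+1}$ and at most $2^s+1$ for $a_{h+1}$. So, over all $y$, there are at most $\Lambda^G$ sequences $(\rho_1,a_1,\dots,\rho_G,a_G)$. For one such sequence, the pairs of Step~1 come from a fixed list of at most $Gb\,2^s=G\Lambda/2$ pairs. The number of ways to choose $cG$ of them is at most $(e\Lambda/(2c))^{cG}\le(\Lambda/2)^{cG}$.

By the union bound and~(\ref{eq:lambda}), the probability in~(\ref{eq:crowded}) is at most
\[
\tfrac87\,\Lambda^G(\Lambda/2)^{cG}\eta^{cG}\le\tfrac87\,2^{-cG}\le1/c .
\]
\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
We begin with b). By Lemma~\ref{lem:idle} and Markov's inequality, with probability at least $3/4$ at least $(1-16/c)G$ steps are not idle. If $t\le(1-16/c)Gs$, then in this event $a_{G+1}$ is a leaf of $B$. The output of $B$ is then determined before $\ell$ is drawn from at least two exits. By Lemma~\ref{lem:inputs}~a), it is wrong with conditional probability at least $1/2$. So $B$ errs with probability at least $3/8>1/3$, a contradiction.

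For a), take for each of the $2^T$ solutions an input for which it is the only optimal one. A tree of depth $t$ is correct on at most $2^t$ of these inputs. So $2^t\ge\frac23 2^T$, which gives $t\ge T$.

Next use the random input with $g=T$, so that there is a single stage. If all tests of $B$ are settled at this stage, then $B$ errs with conditional probability at least $1/2$. So some test must be unsettled with probability at least $1/3$. By Lemma~\ref{lem:shift} with width $1$, this probability is at most $\frac87\,2^t\cdot16/k$. Hence $2^t\ge k/64$. \qed

Let $\Delta(T,D,K)$ be the least $t$ such that every problem with a generic algorithm of depth at most $T$ and degree at most $D$ has a complete algorithm of depth at most $t$ and degree at most $KD$.

\begin{corollary}
\label{cor:main}
For all $T,D\ge1$ and $K\ge2$, with absolute constants,
\[
\Delta(T,D,K)=\Theta\Big(T+\log D+T\,\frac{\log D}{\log K}\Big).
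\]
If $K\to\infty$ and $\log K=o(\min\{T,\log D\})$, then $\Delta(T,D,K)=(1+o(1))\,T\log D/\log K$. Both statements remain true if the complete algorithm may be randomized.
\end{corollary}

\paragraph{Proof.}
Both upper bounds follow from Theorem~\ref{thm:upper}~a) with $g=\min\{T,\lfloor\log(K/2+1)\rfloor\}$.

If $D$ is bounded by a constant, the lower bound to be shown is $\Omega(T)$. It holds for the problem with costs $(\xi-j)^2$, $1\le j\le2^T$, by counting outputs as above. So let $D$ be large. Theorem~\ref{thm:main}~a) gives $\Omega(T+\log D)$, which suffices if $K>D^{1/5}$. If $K\le D^{1/5}$, apply part b) with $c=32$. Then $g=O(\log K)$ and
\[
s\ge\tfrac{31}{32}\log D-2\log K-O(1)\ge\tfrac12\log D ,
\]
so $t=\Omega(T\log D/\log K)$.

In the asymptotic regime, every fixed $c$ gives $g=(1+o(1))\log K$ and $s=(1-1/c-o(1))\log D$. As $c$ can be taken arbitrarily large, the leading constant is $1$. \qed

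\section{Summary, discussion of related and future work}
\label{sec:summary}

Assuming general position never harms the solvability of a problem with continuous costs, but it can lower the number of polynomial tests needed. On convex domains, the worst-case saving is a factor of order $\log D$ against algorithms of degree $KD$ with constant $K\ge2$. It shrinks like $1/\log K$ as the permitted degree grows. Without a degree bound it is $\log n\pm O(1)$ tests. In each of these regimes, an explicit form of symbolic perturbation attains the worst-case bound.

\paragraph{Generalizations.}
Lemma~\ref{lem:robust} preserves any constant approximation ratio, so Theorem~\ref{thm:upper} holds for approximation algorithms too. In Theorems~\ref{thm:few} and~\ref{thm:main} the optimum is always $0$, so these lower bounds hold for every approximation ratio. All hard inputs can be chosen rational, because our coordinates have rational coefficients and only density was used. If three-way tests are allowed, the lower bounds lose at most a factor of $2$.

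\paragraph{Discussion of related results.}
General perturbation schemes were developed in computational geometry by Edelsbrunner and M\"ucke~\cite{EM}, Yap~\cite{Yap}, Emiris and Canny~\cite{EmirisCanny} and Seidel~\cite{Seidel}; see also~\cite{IG}. A linear perturbation resolves a test of degree $D$ by inspecting at most $D+1$ coefficients. Burnikel, Mehlhorn and Schirra~\cite{BMS} argue that treating degeneracies directly is often more efficient than perturbing. Our lower bounds apply to direct treatments as well.

For linear decision trees there is no price. Kane, Lovett and Moran~\cite[Lemma~3.15]{KLM} show that a linear tree that solves point location almost everywhere can be made correct everywhere, with the same depth and the same queries.

The closest results we know are two recent papers of Kupfer on parity tests, which are products of differences of weights. The first~\cite{Kupfer1} simulates a parity test in the presence of ties by logarithmically many tests of at most twice the degree, using binary search with sums of squares. It acknowledges Ben-Or for the problem and its solution. The second~\cite{Kupfer2} obtains an additive overhead of $O(\log n)$ for a whole tree of parity tests when the degree is unrestricted. Theorem~\ref{thm:upper} extends both bounds to arbitrary polynomials and interpolates between the two regimes. Our lower bounds show that, for arbitrary polynomials, the multiplicative loss at doubled degree and the additive loss at unrestricted degree are both unavoidable. We have not found such lower bounds in the literature.

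Testing products of many polynomials to save depth goes back at least to Grigoriev~\cite{Grigoriev}. Lower bounds for polynomial tests that hold already on generic inputs were developed by Rabin~\cite{Rabin} and by Monta\~na, Pardo and Recio~\cite{MPR}. By their nature, such bounds do not separate generic from complete algorithms. That a continuous rational function may need different formulas on different strata is a familiar phenomenon in real algebraic geometry; see Koll\'ar and Nowak~\cite{KN}.

\paragraph{Directions for future work.}
Three questions remain open. The first concerns $1\le K<2$, where sums of squares of the coefficients are too expensive. There the worst-case overhead factor lies between $\Omega(\log D)$, by Theorem~\ref{thm:few}, and $O(D)$. The second is whether a growing overhead can be forced with linear cost functions. The third is whether degenerate inputs can increase the total number of arithmetic operations by more than a constant factor. Our bounds count only tests and do not decide this.

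\end{document}
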